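# Learning Sparse Polynomials from the Optimal Number of Non-adaptive Queries under Adversarial Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given query access to a polynomial of constant degree $d$ with $k$ terms in $n$ Boolean variables, exact learning aims to find every term and its coefficient. The problem includes coin weighing and the reconstruction of weighted graphs and hypergraphs from additive queries. When all answers are correct, $\Theta(k\log n/\log k)$ queries are necessary and sufficient. We show that this number still suffices, with non-adaptive queries and polynomial-time decoding, when an adversary who sees all the queries falsifies a constant fraction of the answers. The fraction may be any constant below $2^{-d-1}$, and no non-adaptive method tolerates a constant above it. The queries are random, and their number does not depend on the size of the integer coefficients. Our method uses Boolean queries to multiply the unknown coefficients by random powers of two, so that only a $1/\log k$ fraction of them share any order of magnitude. A sequence of robust linear programs then recovers them scale by scale. Variables that occur in too many terms are absorbed into the outliers.

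## I. Introduction

Learning from additive queries is a classical topic in learning theory and combinatorial search. Consider an unknown function
$$f(\sigma)=\sum_{e\subseteq[n],\ |e|\le d}c_e\,\chi_e(\sigma),\qquad \chi_e(\sigma)\triangleq\prod_{i\in e}\sigma_i,\qquad \sigma\in\{-1,1\}^n, \tag{1}$$
with at most $k$ non-zero coefficients. The learner asks for the values of $f$ at points of its choice and must output all the coefficients. It is *non-adaptive* if it fixes all the points in advance.

For $d=1$ this is coin weighing with unknown weights. For $d=2$ it includes learning a weighted graph from cut queries. For general $d$ it includes learning a weighted hypergraph of rank $d$ from the total weights of induced subhypergraphs. Following work on graphs [1], [2], Bshouty and Mazzawi [3] proved that the query complexity is $\Theta(k\log n/\log k)$ for every fixed $d$. Their proof gives no efficient decoder, and they list polynomial-time algorithms as open.

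**Problem Motivation:** An experiment may fail, or it may be run on the wrong set of items. The learner then receives an arbitrary number without any warning. This is a particular difficulty at the optimal query complexity, where the average answer must convey about $\log k$ bits. Designs that achieve this through exact cancellations are sensitive to wrong answers. Robust convex decoders, applied to the usual random designs, lose a factor of $\log k$. We ask whether one method can have the optimal number of queries, polynomial running time and a constant error tolerance.

**Related Work:** Without errors, efficient *adaptive* algorithms with optimal query complexity are known for $d=1$ and $d=2$ [4], [5]. Efficient non-adaptive ones are given in [7], [8] for $d=1$ with bounded weights. For general $d$, the adaptive algorithms of [6], [9] use $O(k\log n)$ queries.

The closest work with errors concerns $d=1$ and coefficients in $\{0,1\}$. Bshouty and Mazzawi [10] obtain the optimal number of queries in polynomial time with $k^c$ wrong answers, $c<1$, by an adaptive algorithm. For $k=n$ they do so non-adaptively. Bshouty [11] shows that $1/4$ is the limiting error fraction for $k=n$. He also gives an efficient algorithm that tolerates a constant fraction with a factor $\log\log n$ more queries than the optimum. For $d\ge2$ we know of no efficient algorithm, adaptive or not, that tolerates a constant fraction of adversarial errors at the optimal query complexity.

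**Outliers and Decaying Signals in Compressed Sensing:** Convex programs recover sparse vectors in the presence of gross errors [13]–[15], using at least order $k\log(n/k)$ measurements. Chen and De [12] learn Fourier-sparse functions when the outliers occur at random positions. Banerjee *et al.* [20] absorb unmodelled members of a pool into a sparse error vector, and we treat variables of high degree in the same way. It is also known that unequal magnitudes make successive decoding easier [16], [17]. Our decoder for such signals is a robust form of iterative support detection and multi-stage convex relaxation [18], [19]. In our problem the magnitudes are arbitrary, so the decay has to be created by the queries.

**Overview of contributions:** For every fixed $d$ and every $\varepsilon<2^{-d-1}$, we learn $f$ exactly, in polynomial time, from $O(k\log n/\log k)$ non-adaptive queries of which an $\varepsilon$ fraction are answered adversarially (Theorem 4). Both the number of queries and the threshold are optimal (Theorem 5). The proof has three parts:

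1. A recovery theorem for vectors with few entries at each scale, valid for sparse designs with outliers.
2. A Boolean query design that puts the coefficients of $f$ into this form.
3. A transformation that raises any constant error tolerance to the optimal one.

**Notations:** Logarithms are to base 2, and $[n]\triangleq\{1,\dots,n\}$. For a vector $h$ and an index set $S$, the vector $h_S$ agrees with $h$ on $S$ and is zero elsewhere. We write $t_+\triangleq\max(t,0)$. Constants, including those in $O(\cdot)$ and the exponents of running times, may depend on $d$.

**Organization of the paper:** Sec. II defines the model. Sec. III presents the method and its guarantees, and Sec. IV gives the lower bounds. Sec. V concludes. The proofs are in the appendices.

## II. Problem formulation

### A. Basic Query Model

Let $n\ge2$ and $2\le k\le n^d$. Let $\mathcal F(n,k,d,b)$ be the class of functions (1) with at most $k$ non-zero coefficients, all of them integers of absolute value at most $2^b$. By scaling, this covers fixed-point coefficients of any precision.

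The class also covers polynomials in $0/1$ variables, and hence weighted hypergraphs. Substituting $(1-\sigma_i)/2$ for each variable and multiplying by $2^d$ gives a function of the form (1) with integer coefficients and at most $2^dk$ terms.

A *design* consists of a list of $M$ points of $\{-1,1\}^n$ and a decoder. A point may appear more than once, and each appearance counts as a query.

### B. Errors in the Answers

A design *corrects a fraction $\varepsilon$ for $f$* if its decoder outputs $f$ on **every** list of answers that is wrong in at most $\varepsilon M$ places. Our designs are random, and $f$ is fixed before the design is drawn. The wrong answers may depend on $f$ and on the entire design.

Whenever the true value of a quantity is an integer in a known range, the decoder rounds and clips its own value to that range. This never changes a correct value, and it keeps all bit lengths polynomial.

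## III. Learning by Grading the Coefficients

### A. Robust Recovery of Graded Vectors

Let $\Omega$ be a family of $d$-subsets of $[n]$, partitioned into at most $n$ *blocks*. Let $i(e)$ be the block of $e$, and let $h_i$ be the restriction of $h\in\mathbb R^\Omega$ to block $i$. Let $R,\Delta\ge1$ be powers of 4, and put
$$s\triangleq R\Delta,\qquad \kappa\triangleq\frac{(3d)^{-d}}6,\qquad \eta\triangleq\frac{\kappa^2}{64},\qquad \lambda\triangleq\frac{\kappa^2}{20\sqrt\Delta}.$$

The measurement vectors $\phi_1,\dots,\phi_N\in\mathbb R^\Omega$ are independent copies of the vector $\phi$ with entries
$$\phi_e=\xi_{i(e)}\,\zeta_e\,\chi_e(\sigma). \tag{2}$$
Here $\xi$, $\zeta$ and $\sigma$ are independent. The $\xi_i$ are i.i.d. Bernoulli$(1/R)$, and $\sigma$ is uniform. The vector $\zeta\in\{0,1\}^\Omega$ may have any distribution with $\mathbb E\zeta_e\ge d^{-d}$ for all $e$. We say that row $r$ *selects* block $i$ if $\xi_{r,i}=1$.

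**Definition 1.** A vector $x\in\mathbb Z^\Omega$ is *graded* if

- (G1) each block has at most $\Delta$ non-zero entries;
- (G2) for each integer $j$, at most $s$ entries satisfy $2^j\le|x_e|<2^{j+1}$;
- (G3) $x$ has at most $s\min(\log n,\Delta)$ non-zero entries.

**Definition 2.** Let $B$ be a set of blocks. A set $E\subseteq[N]$ is *spread outside $B$* if $|E|\le\eta N$ and each block not in $B$ is selected by at most $\eta N/R$ rows of $E$.

---

**Algorithm 1: Recovery of a graded vector**

*Input:* the rows $\phi_r$, readings $y_1,\dots,y_N$, and a power of two $\tau\ge\max(1,\|x\|_\infty)$. Initially $T=\emptyset$.

1. Let $z$ minimize $\ \frac RN\sum_r|y_r-\langle\phi_r,z\rangle|+\lambda\|z_{T^c}\|_1$.
2. Form $\bar z$ by keeping the $\Delta$ entries of $z$ of largest absolute value in each block.
3. If $\tau\le1/s$, output $\bar z$ rounded to the nearest integers.
4. Otherwise halve $\tau$, set $T=\{e:|\bar z_e|\ge\tau\}$, and return to step 1.

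---

**Theorem 1 (Graded Recovery).** *There is a constant $C_1\ge1$ such that the following holds for $N\ge C_1s\log n$. Let $x$ be a graded vector that vanishes on a set $B$ of blocks. With probability at least $1-1/(1000n)$, the output of Algorithm 1 agrees with $x$ outside $B$ for every $y$ such that*
$$E=\{r: y_r\ne\langle\phi_r,x\rangle\}\cup\{r:\ r\text{ selects a block of }B\}$$
*is spread outside $B$. If $R=1$, there is only one block and $B=\emptyset$, then a single event of this probability serves all $\Delta$-sparse integer vectors $x$.* ∎

**Remarks on Theorem 1:**

1. A graded vector may have many more than $s$ non-zero entries, yet $O(s\log n)$ rows suffice. This is where the factor $\log k$ is saved.
2. The algorithm does not know $B$. The blocks in $B$ will correspond to variables that occur in too many terms.

### B. Multiplying Coefficients with Boolean Queries

Let $\sigma^U$ denote $\sigma$ with the signs in $U$ flipped. For disjoint sets $U_1,\dots,U_d$, define
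$$\partial f(\sigma;U_1,\dots,U_d)\triangleq2^{-d}\sum_{I\subseteq[d]}(-1)^{|I|}f\big(\sigma^{\cup_{j\in I}U_j}\big).$$
This quantity costs $2^d$ queries. A term of $f$ survives exactly when it meets every $U_j$ in an odd number of variables. Since $f$ has degree at most $d$,
$$\partial f(\sigma;U_1,\dots,U_d)=\sum_{e:\ |e\cap U_j|=1\ \forall j}c_e\chi_e(\sigma). \tag{3}$$
This is a form of the polarization used in [3]. With its other arguments fixed, (3) is an additive function of $U_1$, which we write as $w(U_1)=\sum_{i\in U_1}w_i$.

We next obtain weighted sums of the $w_i$ from unweighted ones. Let $L\ge4$, and let $q\ge L^2$ be prime. Take $q^2$ disjoint sets of variables, called *cells*, and identify them with the points of the plane $\mathbb F_q^2$. Give each variable a multiplier $u_i\in\{0,\dots,L\}$.

For a line $\ell$ of slope $j\in[L]$, let $X_\ell$ be the set of variables $i$ in the cells of $\ell$ with $u_i\ge j$. For a cell $p$, let $\ell_j(p)$ be the line of slope $j$ through $p$, and let $X_p\triangleq\bigcup_{j\in[L]}X_{\ell_j(p)}\setminus p$. These lines meet only at $p$, and a variable $i\in p$ lies in exactly $u_i$ of their sets. Therefore
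$$\sum_{i\in p}u_iw_i=\sum_{j=1}^Lw(X_{\ell_j(p)})-w(X_p). \tag{4}$$

The *basic list* of the plane contains each $X_p$ once and each $X_\ell$ exactly $L$ times. We pad it with empty sets to length $m\triangleq2q^2$. It yields $q^2$ weighted sums at a cost of two unweighted sums each. Amortizing large multipliers over many weighings goes back to Lindström [21]. The use of disjoint lines through a point is familiar from codes with disjoint repair sets [22].

### C. Recovering the Terms of Top Degree

Suppose that $f$ has degree at most $d$ and at most $k$ terms of degree exactly $d$. A first stage finds all but $O(k/\log k)$ of these terms, and a second stage corrects the result.

**Parameters.** Put $J\triangleq\lfloor\log k/(80d)\rfloor$ and $L\triangleq4^J$. Let $q$ be a prime in $[L^2,2L^2]$. We use $P\triangleq L^8$ planes, and hence $Q\triangleq Pq^2$ cells. Put $A\triangleq10^4d/\eta$. Let $s$ be the least power of 4 with $s\ge Ak/(QJ)$, and let $N\triangleq\lceil C_1s\log n\rceil$. Let $G\in\{0,1\}^{C_0P\times P}$ be the error-correcting matrix of Lemma 6.

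---

**Algorithm 2: Queries for the terms of degree $d$**

*First stage.*

1. Draw $R$ uniformly from $\{4^{J+1},\dots,4^{2J}\}$, and set $\Delta=s/R$.
2. Independently give each variable $i$ a uniform cell and a uniform multiplier $a_i\in\{2,4,\dots,2^{2J}\}$.
3. For each *batch* $r\in[N]$, with fresh independent randomness:
   - Draw a uniform point $\sigma_r$, a uniform colour in $[d]$ for each cell, and $\xi_{r,i}\sim\text{Bernoulli}(1/R)$ for each variable. Let $U_j$ be the union of the cells of colour $j$.
   - Form the basic list of each plane with $u_i=a_i\xi_{r,i}\mathbf 1[i\in U_1]$, and permute each list uniformly.
   - For each $t\in[m]$, let *column* $(r,t)$ consist of the $t$-th sets of the $P$ lists. These sets are disjoint. For each row of $G$, let $X$ be the union of the sets that it indicates, and query $\partial f(\sigma_r;X,U_2,\dots,U_d)$.

*Second stage.*

4. Let $\Delta'$ be the least power of 4 with $\Delta'\ge5Ak/J$. Independently $\lceil C_1\Delta'\log n\rceil$ times, draw a uniform $\sigma$ and a uniform colouring $U_1,\dots,U_d$ of the individual variables, and query $\partial f(\sigma;U_1,\dots,U_d)$.

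---

**Decoding.** The decoder first decodes each column by Lemma 6. It takes a majority vote among the copies of each $X_\ell$ and applies (4). This gives a reading $y_{r,p}$ for every batch $r$ and cell $p$.

Let $\Omega_p$ consist of the $d$-sets whose variables lie in $d$ distinct cells, one of which is $p$. Let $i(e)$ be the variable of $e$ in $p$. Let $\zeta_{r,e}$ indicate that, in batch $r$, cell $p$ has colour 1 and the cells of $e$ have distinct colours. By (3) and (4), the correct reading is
$$y_{r,p}=\sum_{e\in\Omega_p}a_{i(e)}c_e\cdot\xi_{r,i(e)}\zeta_{r,e}\chi_e(\sigma_r). \tag{5}$$
This is the model (2), since $\mathbb E\zeta_{r,e}=(d-1)!/d^d$.

The decoder runs Algorithm 1 in each cell, starting from $\tau=2^bL$. It replaces by zero any output with more than $s(J+1)$ non-zero entries. Dividing entry $e$ by $a_{i(e)}$ gives a *candidate* for $c_e$. Let $\hat c_e$ be the first non-zero candidate for $e$, or zero if there is none.

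Finally, the decoder subtracts the contribution of $\hat c$ from the second-stage readings. It recovers $c-\hat c$ by Algorithm 1 with one block, $R=1$ and $\Delta=\Delta'$. If $k$ is below a sufficiently large constant, we omit the first stage, set $\hat c=0$, and let $\Delta'$ be the least power of 4 that is at least $k$.

**Theorem 2 (Top Degree).** *There is a constant $\varepsilon_1>0$ with the following property. Let $f$ have degree at most $d$, integer coefficients bounded by $2^b$, and at most $k$ terms of degree $d$, where $2\le k\le n^d$. Algorithm 2 makes $O(k\log n/\log k)$ queries. With probability at least $9/10$, the decoder finds all the coefficients of degree $d$ from every list of answers with at most an $\varepsilon_1$ fraction of errors.* ∎

**Remarks on Theorem 2:**

1. All terms in the block of a variable $i$ receive the same multiplier. If there are more than $\Delta$ of them, we cannot grade that block, and we regard the rows that select it as outliers.
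2. For a fixed $R$, such variables might occupy almost every row. Averaging over $\Theta(\log k)$ values of $R$ reduces their expected share by exactly the factor we need (Lemma 4).

### D. The Optimal Error Fraction

**Theorem 3 (Amplification).** *Fix $\varepsilon_0>0$ and $\varepsilon<2^{-d-1}$. Any design with $M$ queries can be converted into one with $O_{d,\varepsilon,\varepsilon_0}(M)$ queries, with the following property. For every $f$ of degree at most $d$, if the old design corrects a fraction $\varepsilon_0$ for $f$, then the new design corrects a fraction $\varepsilon$ for $f$. The conversion and the additional decoding take polynomial time.* ∎

Theorems 2 and 3 lead to our main result.

**Theorem 4 (Optimal Robust Learning).** *Fix $d\ge1$ and $\varepsilon<2^{-d-1}$. There is a constant $C=C(d,\varepsilon)$ such that, for all $n\ge2$, $2\le k\le n^d$ and $0<\alpha\le1/2$, there is a random non-adaptive design with*
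$$M\le C\,\frac{k\log n}{\log k}\,\log\frac1\alpha$$
*queries that has the following property. For every $b$ and every $f\in\mathcal F(n,k,d,b)$, it corrects a fraction $\varepsilon$ for $f$ with probability at least $1-\alpha$. The queries do not depend on $b$. Drawing the design and decoding take time polynomial in $n$, $b$ and $\log(1/\alpha)$.* ∎

**Remarks on Theorem 4:**

1. The threshold is $1/4$ for weighted coin weighing and $1/8$ for weighted graphs.
2. No assumption is made on the signs of the coefficients, on cancellations among them, or on the degrees of the variables.
3. Since $f$ is recovered exactly, the decoder also identifies every wrong answer.

## IV. Lower Bounds

Part (1) of the next theorem is the usual counting bound (compare [3]). Part (2) is a half-distance argument, whose value for $d=1$ agrees with [11].

**Theorem 5 (Optimality).** *Let $n>d$.*

1. *Let $2\le k\le\binom nd$ and $b\ge\log k$. Suppose that a possibly adaptive algorithm learns each $f\in\mathcal F(n,k,d,b)$ with probability at least $1/2$ from $M$ correct answers. Then*
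$$M\ge\frac{k\log\binom nd-2}{5\log k}.$$
2. *Let $k\ge2^d$, $b\ge d$ and $\varepsilon\ge2^{-d-1}+1/(2M)$. For every random design with $M$ queries, there is an $f\in\mathcal F(n,k,d,b)$ for which it corrects a fraction $\varepsilon$ with probability at most $1/2$.* ∎

## V. Conclusion

For sparse polynomials of constant degree, one learner can be non-adaptive, efficient, optimal in the order of its query complexity, and optimal in its error threshold. The constants in our construction are large, and we make no claim about practical performance. Several questions remain.

1. Our design is drawn after $f$ is fixed. Is there a single efficiently decodable design with the same parameters for all $f$?
2. What is the best dependence on $d$ and on the gap $2^{-d-1}-\varepsilon$?
3. How does the query complexity change if the answers that are not falsified carry small additive noise?

## Appendix A: Overview of the Proofs

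Appendix B proves a lower bound on the $\ell_1$ loss that holds uniformly over spread error sets, and derives Theorem 1 by induction on the scale. Appendix C shows that the hypotheses of Theorem 1 hold in almost every cell, whatever the adversary does. This gives Theorem 2. Appendix D proves Theorems 3–5. The standard facts (F1)–(F5) and Lemma 6 are collected in Appendix E.

## Appendix B: Proofs of the Theorem and Lemmas on Graded Vectors

For $h\in\mathbb R^\Omega$, call the $R$ blocks of largest $\ell_2$ norm the *top blocks*, breaking ties arbitrarily. If there are fewer than $R$ blocks, add empty ones. Let $h''$ be the restriction of $h$ to the other blocks, and define
$$\|h\|_*\triangleq\sum_{i\text{ top}}\|h_i\|_2+\sqrt R\,\|h''\|_2 .$$
This quantity is homogeneous, is non-decreasing in each block norm, and is at least $\|h\|_\infty$. Orthogonality of the characters gives
$$\mathbb E\langle\phi,h\rangle^2\le\|h\|_2^2/R. \tag{6}$$

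**Lemma 1.** *For every $h$, we have $R\,\mathbb E|\langle\phi,h\rangle|\ge\kappa\|h\|_*$.*

**Proof of Lemma 1:** Let $v_1\ge v_2\ge\cdots$ be the block norms, and put $Y\triangleq R\,\mathbb E(\sum_i\xi_iv_i^2)^{1/2}$. Apply (F2) conditionally on $(\xi,\zeta)$, and then Jensen's inequality in $\zeta$. This gives $R\,\mathbb E|\langle\phi,h\rangle|\ge(3d)^{-d}Y$. It remains to show that $\|h\|_*\le6Y$.

A given top block is the only selected top block with probability at least $1/(3R)$. These events are disjoint, so $v_1+\dots+v_R\le3Y$.

If $\|h''\|_2\le\sqrt R\,v_R$, then $\sqrt R\|h''\|_2\le Rv_R\le3Y$. Otherwise let $W=\sum_{i>R}\xi_iv_i^2$. Then $\mathbb EW=\|h''\|_2^2/R>v_R^2$, and
$$\mathbb EW^2\le(\mathbb EW)^2+v_R^2\,\mathbb EW\le2(\mathbb EW)^2 .$$
By Hölder's inequality, $\mathbb E\sqrt W\ge(\mathbb EW)^{3/2}(\mathbb EW^2)^{-1/2}\ge(\mathbb EW/2)^{1/2}$. Hence $\sqrt R\|h''\|_2\le\sqrt2\,Y$. ∎

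Extend each row to $\tilde\phi\triangleq(\phi,(\xi_i)_i,R^{-1/2})$. This vector has at most $n^d+n+1$ coordinates. Each is bounded by 1 and has second moment at most $1/R$.

**Lemma 2.** *Fix $S\subseteq\Omega$ with $|S|\le s\min(\log n,\Delta)$. If $C_1$ is large enough and $N\ge C_1s\log n$, then the following holds with probability at least $1-1/(1000n)$. For all $v=v'+v''$ with $v''$ supported on $S$,*
$$\Big|\frac RN\sum_r|\langle\tilde\phi_r,v\rangle|-R\,\mathbb E|\langle\tilde\phi,v\rangle|\Big|\le\frac\lambda5\big(\|v'\|_1+\sqrt s\,\|v''\|_2\big). \tag{7}$$

**Proof of Lemma 2:** By homogeneity, it suffices to bound the left side by $\lambda/5$ on the set $\mathcal V$ of such vectors with $\|v'\|_1\le1$ and $\|v''\|_2\le s^{-1/2}$. Let $Z$ be the supremum in (F3) for this set. Let $g=\sum_r\epsilon_r\tilde\phi_r$, where the $\epsilon_r$ are independent uniform signs. By (F3) and (F4),
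$$\mathbb EZ\le4\,\mathbb E\|g\|_\infty+\frac4{\sqrt s}\,\mathbb E\|g_S\|_2=O\Big(\sqrt{\frac{N\log n}R}+\log n+\sqrt{\frac{N|S|}{Rs}}\Big).$$

On $\mathcal V$ we have $\mathbb E\langle\tilde\phi,v\rangle^2\le4/R$, by (6) and the triangle inequality in $L^2$. We also have $|\langle\tilde\phi,v\rangle|\le1+\sqrt{|S|/s}\le2\sqrt\Delta$. Apply the tail bound in (F3) with $t=\ln(1000n)$. Since $|S|\le s\log n$ and $N/R\ge\Delta\log n$, we obtain $Z=O(\sqrt{N\log n/R})$. Thus $RZ/N=O(1/\sqrt{C_1\Delta})$, which is at most $\lambda/5$ for large $C_1$. ∎

**Lemma 3.** *Suppose that (7) holds and that $S$ has at most $\Delta$ elements in each block. For every $E$ spread outside $B$ and every $h$ vanishing on $B$,*
$$\frac RN\Big(\sum_{r\notin E}|\langle\phi_r,h\rangle|-\sum_{r\in E}|\langle\phi_r,h\rangle|\Big)\ge\frac\kappa2\|h\|_*-\lambda\|h_{S^c}\|_1. \tag{8}$$
*If there is only one block, then (7) is needed only for $v''=0$.*

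**Proof of Lemma 3:** Put $\nu=4/\kappa$ and $t_r=\langle\phi_r,h\rangle$. Define
$$\theta_r=\nu\Big(\sum_{i\text{ top}}\xi_{r,i}\|h_i\|_2+R^{-1/2}\|h''\|_2\Big),$$
$$F_r=|t_r|-2(|t_r|-\theta_r)_+=|t_r|-|t_r+\theta_r|-|t_r-\theta_r|+2|\theta_r|.$$
Then $|t_r|\ge F_r$ and $-|t_r|\ge F_r-2\theta_r$. Since $E$ is spread outside $B$ and $h$ vanishes on $B$, we have $\frac RN\sum_{r\in E}\theta_r\le\nu\eta\|h\|_*$. The left side of (8) is therefore at least
$$\frac RN\sum_rF_r-\frac\kappa8\|h\|_*. \tag{9}$$

*The mean.* Split $t_r$ and $\theta_r$ into the contributions of the individual top blocks and of $h''$. A top block that is not selected contributes zero to both. To every other non-zero part, apply $(|t|-\theta)_+\le t^2/(4\theta)$ and then (6). This gives $R\,\mathbb E(|t_r|-\theta_r)_+\le\|h\|_*/(4\nu)$. By Lemma 1, it follows that $R\,\mathbb EF_r\ge\frac78\kappa\|h\|_*$.

*The deviation.* Counting multiplicity, $F_r$ is a signed sum of five terms of the form $|\langle\tilde\phi_r,v\rangle|$. The coefficient vector of $\theta_r$ has $\ell_1$ norm at most $\nu\|h\|_*$. Take $v''=(h'')_S$ in the terms that involve $t_r$, and $v''=0$ in the others. Each top block has at most $\Delta$ elements of $S$, so in all five terms
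$$\|v'\|_1+\sqrt s\|v''\|_2\le\|h_{S^c}\|_1+(\sqrt\Delta+\nu)\|h\|_* .$$
By (7), the sum $\frac RN\sum_rF_r$ falls below its mean by at most $\lambda\|h_{S^c}\|_1+\lambda(\sqrt\Delta+\nu)\|h\|_*$. Moreover, $\lambda(\sqrt\Delta+\nu)\le\kappa^2/20+\kappa/5\le\kappa/4$. Substituting into (9) proves (8).

With only one block we have $h''=0$, which proves the last claim. ∎

### Proof of Theorem 1

Let $S$ be the support of $x$, and assume the event of Lemma 2. For the current values of $T$ and $\tau$, let $W$ be the set of coordinates outside the blocks of $B$ that belong to
$$(T\setminus S)\cup\{e\notin T:|x_e|\ge2\tau\}.$$
We prove by induction that $|W|\le s$ at every iteration. Initially $W$ is empty. Each block contains at most $2\Delta$ elements of $W$, by (G1) and step 2.

*Error of the linear program.* Write the minimizer as $z=x+z_B+h$, where $z_B$ is its restriction to the blocks of $B$ and $h$ vanishes there. Compare $z$ with $x+z_B$, whose residual is zero on every row outside $E$. By the triangle inequality, the loss at $z$ exceeds the loss at $x+z_B$ by at least the left side of (8). The penalty at $z$ exceeds that at $x+z_B$ by at least
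$$\lambda\|h_{S^c\setminus T}\|_1-\lambda\sum_{e\in S\setminus T}\min(|x_e|,|h_e|).$$
Optimality of $z$ and Lemma 3 now give
$$\frac\kappa2\|h\|_*\le\lambda\Big(\|h_{T\setminus S}\|_1+\sum_{e\in S\setminus T}\min(|x_e|,|h_e|)\Big)\le\lambda\Big(\|h_W\|_1+\sum_{e:\,|x_e|<2\tau}|x_e|\Big).$$

Apply the Cauchy–Schwarz inequality in each top block and to $h''$. Since $|W|\le s$, we obtain $\|h_W\|_1\le\sqrt{2\Delta}\|h\|_*$. By (G2), the last sum is at most $s(2\tau+\tau+\cdots)=4s\tau$. Hence
$$\frac\kappa2\|h\|_*\le\frac{\kappa^2}{20}\big(\sqrt2\,\|h\|_*+4R\sqrt\Delta\,\tau\big).$$
As $\kappa\le1/18$, this implies $\|h\|_*\le R\sqrt\Delta\,\tau/8$.

*The next scale.* Let $\bar h$ be the restriction of $\bar z-x$ to the blocks outside $B$. The vector $x_i$ is $\Delta$-sparse, and $\bar z_i$ is a best $\Delta$-sparse approximation of $z_i$. Hence $\|\bar h_i\|_2\le2\|h_i\|_2$. With $\tau'=\tau/2$, we obtain
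$$\|\bar h\|_*\le R\sqrt\Delta\,\tau'/2. \tag{10}$$

Every element of the next set $W$ has $|\bar h_e|\ge\tau'$. Each block of $\bar h$ is $2\Delta$-sparse. The top blocks of $\bar h$ therefore contain at most $\sqrt{2\Delta}\|\bar h\|_*/\tau'\le s/\sqrt2$ such coordinates. The other blocks contain at most $\|\bar h''\|_2^2/\tau'^2\le s/4$. The total is less than $s$, which completes the induction.

When $\tau\le1/s$, (10) gives $\|\bar h\|_\infty\le1/4$, so the rounding is correct outside $B$.

Finally, if $R=1$ and there is one block, every $\Delta$-sparse integer vector is graded. By the last claim of Lemma 3, the event of Lemma 2 with $S=\emptyset$ suffices for all of them. ∎

## Appendix C: Proofs of the Theorem and Lemmas on the Query Design

In this appendix $k$ exceeds a large constant, and $o(1)$ refers to $k\to\infty$, uniformly in $n$, $b$ and $f$. The parameters satisfy
$$\tfrac14k^{1/(40d)}\le L\le k^{1/(40d)},\qquad L\le R\le L^2,\qquad L^{12}\le Q\le4L^{12}\le n,$$
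$$\Delta\ge\sqrt k,\qquad J\le\min(\log n,\Delta),\qquad Ak/J\le Qs\le4Ak/J.$$

Let $\deg(i)$ be the number of degree-$d$ terms of $f$ that contain $i$, so that $\sum_i\deg(i)\le dk$. Call $i$ *heavy* if $\deg(i)>\Delta$, and *light* otherwise. For a cell $p$, define $x^{(p)}\in\mathbb Z^{\Omega_p}$ to equal $a_{i(e)}c_e$ if $i(e)$ is light, and zero otherwise. Let $H_p$ be the set of batches that select a heavy variable of $p$.

**Lemma 4.** *With probability at least $0.98-o(1)$, all of the following hold.*

1. *Every cell has at most $\eta R/12$ heavy variables.*
2. *For every cell, $|H_p|\le\eta N/2$, and each light variable of $p$ is selected by at most $\eta N/(2R)$ batches of $H_p$.*
3. *Every $x^{(p)}$ is graded and has at most $sJ$ non-zero entries.*
4. *At most $100d^2k/Q$ terms of degree $d$ have two variables in the same cell.*

**Proof of Lemma 4:**

*Result (1).* Let $K$ be the number of heavy variables. Variable $i$ is heavy exactly when $R\deg(i)>s$. Summing a geometric series over the $J$ values of $R$ gives
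$$\mathbb E\,\frac K{QR}\le\frac1{JQ}\sum_i\frac43\cdot\frac{\deg(i)}s\le\frac{4d}{3A}.$$
By Markov's inequality, $K\le\eta QR/72$ with probability at least $0.99$. Fix such an $R$. The expected number of heavy variables in a cell is then at most $\eta R/72$. By (F1), result (1) fails with conditional probability at most $Q2^{-\eta R/12}=o(1)$.

*Result (2).* Given (1), each batch lies in $H_p$ with probability at most $\eta/12$, independently of the selection of light variables. By (F1), result (2) fails with probability at most $(n+Q)2^{-\eta N/(2R)}$. This is $o(1)$ because $N/R\ge\sqrt k\log n$.

*Result (3).* Property (G1) holds by definition. Fix $R$, a cell $p$ and an interval $[2^j,2^{j+1})$. For each light variable $i$, let
$$Y_i=\mathbf 1[i\in p]\cdot\#\{e\ni i:\ |e|=d,\ a_i|c_e|\in[2^j,2^{j+1})\}.$$
These variables are independent and lie in $[0,\Delta]$. At most one multiplier places a given coefficient in the interval, so $\sum_i\mathbb EY_i\le dk/(2JQ)\le s/6$. By (F1), the sum exceeds $s$ with probability at most $2^{-R}$.

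Likewise, the sum of $\deg(i)$ over the light variables in $p$ has mean at most $dk/Q\le sJ/6$. It exceeds $sJ$ with probability at most $2^{-R}$.

At most $2Jk$ intervals can be occupied, whatever the value of $b$. Thus (3) fails with probability at most $Q(2Jk+1)2^{-R}=o(1)$.

*Result (4).* A given term has two variables in the same cell with probability at most $d^2/Q$. Markov's inequality bounds the failure probability by $0.01$. ∎

Next we control the adversary. Let $\mathcal K\subseteq[N]\times[m]$ be a set of columns. Let $E_p(\mathcal K)$ be the set of batches in which at least one of the following happens:

- the set $X_p$ is placed in a column of $\mathcal K$;
- for some $j\in[L]$, at least half of the copies of $X_{\ell_j(p)}$ are placed in columns of $\mathcal K$.

We say that $\mathcal K$ *hurts* $p$ if $|E_p(\mathcal K)|>\eta N/2$, or if some variable of $p$ is selected by more than $\eta N/(2R)$ batches of $E_p(\mathcal K)$.

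**Lemma 5.** *With probability $1-o(1)$, every set $\mathcal K$ of at most $\eta Nm/192$ columns hurts $O(L^{10})$ cells.*

**Proof of Lemma 5:** Condition on $R$ and on the cells, and fix $\mathcal K$. Let $\beta_r$ be the fraction of the columns of batch $r$ that lie in $\mathcal K$. The permutations are uniform, so
$$\Pr[r\in E_p(\mathcal K)]\le\min\{1,\ \beta_r+L2^L\beta_r^{L/2}\}\le16\beta_r.$$
For the last step, note that if $\beta_r\le1/16$, then $L(4\beta_r)^{L/2}\le16\beta_rL2^{-L}\le4\beta_r$.

These events are independent across batches and independent of the $\xi_{r,i}$. Also $\sum_r16\beta_r\le\eta N/12$. By (F1) and a union bound over cells and variables, a given plane contains a hurt cell with probability at most $2n\,2^{-\eta N/(2R)}$.

Different planes use independent permutations and selections. There are at most $n^t$ sets of $t$ planes, and at most $2^{Nm}$ sets $\mathcal K$. The probability that some admissible $\mathcal K$ hurts cells in $t$ planes is therefore at most
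$$2^{Nm}\big(2n^2\,2^{-\eta N/(2R)}\big)^t\le2^{Nm-t\eta N/(4R)}.$$
For $t=\lceil8mR/\eta\rceil$ this is at most $2^{-Nm}$. Outside this event, at most $tq^2=O(q^4R)=O(L^{10})$ cells are hurt. ∎

### Proof of Theorem 2

The first stage makes $2^dNmC_0P=\Theta(Qs\log n)=\Theta(k\log n/\log k)$ queries. The second stage makes the same number up to a constant factor. Neither number depends on the random choices. Each stage therefore has an $O(\varepsilon_1)$ fraction of wrong answers.

Assume the events of Lemmas 4 and 5. Also assume the event of Theorem 1 for each $x^{(p)}$, and its one-block event for the second stage. Theorem 1 applies conditionally on steps 1 and 2 of Algorithm 2, which determine the vectors $x^{(p)}$. Since $Q\le n$, all these events hold together with probability at least $9/10$.

Now fix any list of answers with at most an $\varepsilon_1$ fraction of errors. Let $\mathcal K$ be the set of columns in which more than a $\gamma_0$ fraction of the values of $\partial f$ are wrong, where $\gamma_0$ is the constant of Lemma 6. For small $\varepsilon_1$ we have $|\mathcal K|\le\eta Nm/192$. All other columns are decoded correctly. Hence (5) holds for every $r\notin E_p(\mathcal K)$.

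Let $p$ be a cell that is not hurt, and let $B$ be the set of its heavy variables. We have $y_{r,p}=\langle\phi_r,x^{(p)}\rangle$ outside $E_p(\mathcal K)\cup H_p$, and this set is spread outside $B$. By Theorem 1, all candidates from the light variables of $p$ are correct. The output has at most $sJ+R\Delta=s(J+1)$ non-zero entries, so it is not discarded.

Consequently, $\hat c_e\ne c_e$ is possible only in the following cases.

| Case | Number of sets $e$ |
|---|---|
| A heavy variable supplies a non-zero candidate | at most $QR\Delta=Qs\le4Ak/J$ |
| A hurt cell supplies a non-zero candidate | $O(L^{10}sJ)=O(k/L^2)$ |
| $c_e\neq0$, and $e$ has a light variable in a hurt cell, with all its variables in distinct cells | $O(L^{10}sJ)=O(k/L^2)$ |
| $c_e\neq0$, and all variables of $e$ are heavy | at most $(QR)^d\le4^dk^{7/20}$ |
| $c_e\neq0$, and two variables of $e$ share a cell | at most $100d^2k/Q$ |

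For large $k$, the total is at most $5Ak/J\le\Delta'$.

By (3), the second-stage rows have the form (2) with $R=1$. Here $\zeta_e$ indicates that the variables of $e$ have distinct colours. For small $\varepsilon_1$, at most an $\eta$ fraction of these readings are wrong. The one-block event holds for all $\Delta'$-sparse integer vectors at once. It therefore applies to $c-\hat c$, although this vector depends on the adversary, and the second stage recovers it exactly.

When $k$ is bounded, the second stage alone proves the theorem. ∎

## Appendix D: Proofs of the Theorems on the Error Fraction and Query Complexity

### Proof of Theorem 3

We use expander-based distance amplification [23], with votes weighted as in generalized minimum distance decoding [24]. Put $\rho=2^{-d-1}$. Add dummy queries so that $M$ is a perfect square. The design still corrects a fraction $\varepsilon_0/4$. Take a $D$-regular multigraph on the queries from (F5), with $\mu^2\le\varepsilon_0(\rho-\varepsilon)^2/4$.

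*Queries.* For each vertex $v$, sort the variables into $2^D$ possibly empty classes according to their signs in the $D$ neighbouring queries. For each of the $2^{2^D}$ assignments of signs to the classes, query the resulting point. The correct answers form the table of a polynomial $f_v$ of degree at most $d$ in $2^D$ variables. This table contains the answers to the $D$ neighbouring queries.

*Decoding.* By (F2), two distinct such tables differ in at least a $2\rho$ fraction of places. Hence at most one polynomial is at relative distance $\delta'_v<\rho$ from the received table. The table has constant size, so we can find this polynomial by trying all error sets and solving linear systems. If it exists, $v$ votes for its values on the neighbouring queries, with weight $\rho-\delta'_v$. Each original query receives the value with the largest total weight, or zero if it has no votes. We then run the old decoder.

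*Analysis.* Let $\delta_v$ be the true fraction of errors in the table of $v$. If $\delta_v<\rho$, then $v$ votes correctly with weight $\rho-\delta_v$. Otherwise any vote of $v$ comes from a polynomial other than $f_v$. In that case $\delta'_v\ge2\rho-\delta_v$, so the weight is at most $\delta_v-\rho$.

For a query $u$, the correct weight minus the total wrong weight is thus at least $\sum_{v\sim u}(\rho-\delta_v)$. So $u$ is answered correctly whenever the average of $\delta_v$ over its neighbours is below $\rho$.

The overall average of $\delta_v$ is at most $\varepsilon$. By (F5), the neighbourhood averages have mean square deviation at most $\mu^2$ from it. Hence at most a fraction $\mu^2/(\rho-\varepsilon)^2\le\varepsilon_0/4$ of the original queries receive a wrong value. ∎

### Proof of Theorem 4

For $j\in[d]$, let $f_{\le j}$ be the part of $f$ of degree at most $j$. Take $O(\log(d/\alpha))$ independent copies of Algorithm 2 with degree $j$ and sparsity $\min(k,n^j)$. By Hoeffding's inequality, with probability at least $1-\alpha/d$, the event of Theorem 2 holds for $f_{\le j}$ in at least $3/4$ of the copies. An error fraction $\varepsilon_1/8$ over all the copies exceeds $\varepsilon_1$ in at most $1/8$ of them. The majority output is then correct. For the constant term we query a single point.

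Let $M_0$ be the length of the longest of these $d+1$ lists, so that $M_0=O(k\log n\log(1/\alpha)/\log k)$. Within each list, repeat all queries equally often until its length lies in $[M_0,2M_0]$. Taking majorities over the repetitions at most doubles the error fraction. Thus an overall error fraction $\varepsilon_0$ leaves each original list with an error fraction of at most $4(d+1)\varepsilon_0$.

Decode the degrees in decreasing order. After the terms of degree above $j$ have been found, subtracting them turns each correct answer for $f$ into a correct answer for $f_{\le j}$. For a small constant $\varepsilon_0$, the combined design therefore corrects a fraction $\varepsilon_0$ for $f$ with probability at least $1-\alpha$. Theorem 3 raises this fraction to $\varepsilon$.

Each run of Algorithm 1 solves $O(b+\log k)$ linear programs. These have polynomial size and rational data, because $\Delta$ is a power of 4. All other steps also take polynomial time. ∎

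### Proof of Theorem 5

*Result (1).* For any finite family of functions, some fixed choice of the random bits succeeds on at least half of the family.

There are at least $(\binom nd/k)^k$ sums of $k$ distinct characters of degree $d$, and on this family each answer takes at most $k+1$ values. Hence
$$M\log(k+1)\ge k\log\tbinom nd-k\log k-1.$$
There are $k^k$ polynomials with a fixed support of size $k$ and coefficients in $[k]$, and on this family each answer takes at most $2k^2+1$ values. Hence
$$M\log(2k^2+1)\ge k\log k-1.$$
Add the two inequalities and use $(k+1)(2k^2+1)\le k^5$.

*Result (2).* For $t\in\{0,1\}^{\{-1,1\}^d}$, let $f_t(\sigma)=\sum_wt_w\prod_{i\le d}(1+w_i\sigma_i)$. All these functions lie in $\mathcal F(n,k,d,b)$.

In any list of $M$ queries, some pattern $w$ appears on the first $d$ coordinates at most $2^{-d}M$ times. Pair each $t$ with the vector obtained by flipping $t_w$. The two answer lists of a pair differ only on those queries. Hence some list is within distance $2^{-d-1}M+1/2\le\varepsilon M$ of both, and the design fails for at least one member of each pair. Averaging over the random design proves the claim. ∎

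## Appendix E: Auxiliary Facts and Lemmas

**(F1) Chernoff's bound.** If $X$ is a sum of independent variables in $[0,\Delta]$ and $t\ge6\,\mathbb EX$, then $\Pr[X\ge t]\le2^{-t/\Delta}$.

**(F2) Low-degree polynomials** [25]. A non-zero function $g$ of degree at most $d$ on the Boolean cube is non-zero on at least a $2^{-d}$ fraction of the points. It satisfies Bonami's inequality $\mathbb Eg^4\le9^d(\mathbb Eg^2)^2$. By Hölder's inequality, $\mathbb E|g|\ge3^{-d}(\mathbb Eg^2)^{1/2}$.

**(F3) Empirical processes.** Let $X_1,\dots,X_N$ be i.i.d. bounded random vectors, let $\mathcal V$ be compact, and let
$$Z=\sup_{v\in\mathcal V}\Big|\sum_r\big(|\langle X_r,v\rangle|-\mathbb E|\langle X_r,v\rangle|\big)\Big|.$$
Symmetrization and contraction [26, Lemma 6.3 and Theorem 4.12] give $\mathbb EZ\le4\,\mathbb E\sup_{v\in\mathcal V}|\langle\sum_r\epsilon_rX_r,v\rangle|$, where the $\epsilon_r$ are independent uniform signs.

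Suppose also that $|\langle X_r,v\rangle|\le U$ and $\mathbb E\langle X_r,v\rangle^2\le V$ on $\mathcal V$. Talagrand's inequality, in Bousquet's form [27, Theorem 12.5], gives $Z\le C(\mathbb EZ+\sqrt{NVt}+Ut)$ with probability at least $1-\exp(-t)$. Here $C$ is an absolute constant.

**(F4) Bernstein's maximal inequality** [27, Chapter 2]. Suppose that the $X_r$ have $D$ coordinates, each bounded by 1 and with second moment at most $V$. Then $\mathbb E\|\sum_r\epsilon_rX_r\|_\infty\le C(\sqrt{NV\log(2D)}+\log(2D))$.

**(F5) Expanders.** For every $\mu>0$ there is a $D$ with the following property. For every perfect square $M$, one can construct in polynomial time a $D$-regular multigraph on $M$ vertices whose normalized adjacency matrix has norm at most $\mu$ on vectors of mean zero. Such graphs are obtained from [29] by adding loops and taking powers.

**Lemma 6.** *There are absolute constants $C_0\in\mathbb N$ and $\gamma_0>0$ with the following property. For every $P$, one can construct $G\in\{0,1\}^{C_0P\times P}$ in polynomial time such that every $v\in\mathbb Z^P$ with $\|v\|_\infty\le V$ can be recovered from any integer vector $y$ that differs from $Gv$ in at most a $\gamma_0$ fraction of places. The recovery takes time polynomial in $P$, $\log V$ and the bit length of $y$.*

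**Proof of Lemma 6:** Let $G$ generate an explicit binary linear code of constant rate that corrects a constant fraction of errors in polynomial time [28]. Decoding $y\bmod2$ gives $v_0=v\bmod2\in\{0,1\}^P$. The vector $\lfloor(y-Gv_0)/2\rfloor$ agrees with $G(v-v_0)/2$ wherever $y$ agrees with $Gv$. Repeating this step $j$ times gives $v\bmod2^j$, which determines $v$ once $2^j>2V$. ∎
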